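# RANDOM COLUMN ORDERINGS AND THE SMALLEST-LAST BOUND FOR SPARSE JACOBIAN MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the column graph of a sparse Jacobian matrix has degeneracy $d$, then the smallest-last ordering partitions its $n$ columns into at most $d+1$ groups. We ask how much of this guarantee survives when the columns are taken in random order. For large $n$ and $2\le d\le \exp(c\sqrt{\ln n})$, where $c>0$ is an absolute constant, we construct square matrices on which the smallest-last partition is optimal but almost every ordering gives $\Omega(d\ln n/(\ln d\,\ln\ln n))$ groups. We prove a matching upper bound in this range when $d\ge(\ln\ln n)^2$. We also show that a random ordering gives $O(d)$ groups in expectation when $d$ is at least a fixed positive power of $n$, and at most $(1+o(1))d$ groups with high probability when $n=o(d\ln d)$.

## 1. Introduction

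A sparse Jacobian matrix $A$ can be estimated with one difference for each group of columns, provided that no two columns of a group have a nonzero in the same row. Coleman and Moré [1981] identified such a partition with a coloring of a graph $G(A)$. They identified the algorithm of Curtis, Powell, and Reid [1974], the CPR algorithm, with sequential coloring in the given column order. If this order is replaced by the smallest-last (SL) ordering of Matula, Marble, and Isaacson [1972], then at most $d+1$ colors are used, where $d$ is the degeneracy of $G(A)$. This is bound (4.5) of Coleman and Moré.

In their experiments on random matrices and permuted band matrices, the CPR algorithm in effect works with a random ordering. It loses to the SL ordering by a factor of at most about 1.5. This suggests the question studied here: How close to the SL bound can a random ordering be guaranteed to come?

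Irani [1994] proved that every ordering gives $O(d\ln n)$ colors, and that this order of magnitude is attained. Kučera [1991] showed that a random ordering can be far from optimal, but his comparison is with the chromatic number. For forests, where $d=1$, Bosek, Gutowski, Lasoń, and Przybyło [2024] proved that the worst expected number of colors is $(1+o(1))\ln n/\ln\ln n$; see also Frei et al. [2024]. Bosek et al. proposed extending the analysis to larger degeneracy. Xu, Li, and Li [2026] bound the number of colors by $d+1$ times the number of vertices on a longest increasing directed path, which gives $O(d\ln n/\ln\ln n)$ for fixed $d$. The lower bounds known to us come from forests and cliques. They leave open whether a random ordering is within a constant factor of the SL bound once $d\ge\ln n$.

We show that it is not. For $(\ln\ln n)^2\le d\le\exp(c\sqrt{\ln n})$, the worst expected number of colors has the exact order

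$$
\frac{d\,\ln n}{\ln d\;\ln\ln n}.
$$

Section 2 states the results precisely. In Section 3 we show that attached trees can keep a vertex out of the coloring process until a prescribed time. This device is used in Section 4 to construct the examples. The upper bound is proved in Section 5, and Section 6 treats dense graphs and wide bands.

## 2. Random Orderings and Degeneracy

The vertices of $G(A)$ are the columns of $A$, and two columns are adjacent if they have a nonzero in a common row. The *sequential algorithm* takes the vertices in a given order and assigns to each vertex $v$ the least positive integer $\phi(v)$ not used on an earlier neighbor. We say that $v$ *sees* the colors of its earlier neighbors.

A graph has *degeneracy* at most $d$ if its vertices can be listed so that each has at most $d$ neighbors before it in the list. An SL ordering is such a list.

We generate a uniformly random ordering by giving the vertices independent *arrival times* $t(v)$, uniform on $[0,1]$. Let $\nu(G)$ be the resulting number of colors.

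**Problem.** Determine the maximum $f(n,d)$ of the expectation of $\nu(G)$ over all graphs with $n$ vertices and degeneracy at most $d$.

**Theorem 2.1.** There are absolute constants $c,C>0$ such that the following hold for all large $n$.

(a) If $2\le d\le\exp(c\sqrt{\ln n})$, then there is a square matrix $A$ of order $n$ such that $G(A)$ has degeneracy $d$ and chromatic number $d+1$, and with probability $1-o(1)$,

$$
\nu[G(A)]\ \ge\ c\,\frac{d\,\ln n}{\ln d\;\ln\ln n}.
$$

(b) For every $d\ge1$ we have $f(n,d)\le Cd\ln n/\ln\ln n$. If $(\ln\ln n)^2\le d<n$, then

$$
f(n,d)\le C\,\frac{dL}{\ln(2L)},\qquad L=\frac{\ln n}{\ln d}.
$$

In the range of (a), $\ln(2L)$ has the order of $\ln\ln n$, so the bounds match when $d\ge(\ln\ln n)^2$. If $d\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then (b) gives $f(n,d)=O(d)$.

We need some terminology for trees. A vertex $v$ *carries* a rooted forest if $v$ is joined to all its roots and no other edge leaves the forest. Until $v$ arrives, the forest is colored as if it stood alone. Statements about colors in a forest always refer to this stand-alone coloring. A forest *shows* color $j$ before time $s$ if some root arrives before $s$ and receives color $j$.

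## 3. Delaying the Vertices

Our examples contain small sets of vertices that provide colors to a very large number of neighbors. In a random ordering some of these neighbors arrive too soon. Such a neighbor takes the missing color itself, and the small set can then no longer provide it. In this section we make early arrivals harmless.

The first lemma uses the trees of Bosek et al. [2024].

**Lemma 3.1.** Let $j\ge1$, $0<\delta\le1$, and $\lambda\ge\ln(2j)$. There is a rooted forest with at most $(2j\lambda/\delta+2)^j$ vertices whose roots never receive a color above $j$. With probability at least $1-je^{-\lambda}$, it shows all of $1,\dots,j$ before time $\delta$.

*Proof:* Let $S_0$ be empty and put $a=\lceil2j\lambda/\delta\rceil$. Form $S_{i+1}$ from $S_i$ by adding $a$ new roots, each carrying its own copy of $S_i$. Then $|S_i|+1=(a+1)^i$, and the roots of $S_i$ have colors at most $i$.

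Assume that $S_i$ shows $1,\dots,i$ before time $i\delta/j$ with probability at least $1-ie^{-\lambda}\ge1/2$. Each new root, independently, arrives in $(i\delta/j,(i+1)\delta/j)$ and receives color $i+1$ with probability at least $\delta/(2j)$. All of them fail with probability at most $e^{-\lambda}$, and the induction continues. ∎

We call this forest a *$j$-supply*, and say that it *works* if it shows all its colors before time $\delta$. A $0$-supply is empty.

The next forest shows its top color at a sharply defined time. It is built by alternating conjunctions and disjunctions, as in the amplification method of Valiant [1984].

**Lemma 3.2.** Let $k\ge1$ and $1/2\le T\le1-\delta$. There is a rooted forest, called a *clock*, whose roots never receive a color above $2k-1$. It has $\exp(O(k^2))$ vertices outside its supplies, and each of these carries at most one supply, of fewer than $2k$ colors. Moreover:

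(a) For $s\le T$, the clock shows $2k-1$ before time $s$ with probability at most $\exp(-(3/2)^{k-1}(T-s))$.

(b) There is an event of probability at least $1/9$, determined by arrival times in the clock, on which it shows $2k-1$ before time $T+\delta$ provided that all its supplies work.

*Proof:* Let $C_1$ be a single vertex. The forest $C_{i+1}$ consists of $a_i$ copies of the following tree, with $a_i$ chosen below. The root $x$ has a child $x'$, and each of $x,x'$ carries its own copy of $C_i$ and its own $(2i-2)$-supply.

Say that $C_1$ *fires* in an interval if its vertex arrives there. Say that $C_{i+1}$ fires in $(z,s)$ if one of its trees satisfies $z<t(x')<t(x)<s$ and the copies of $C_i$ at $x'$ and $x$ fire in $(z,t(x'))$ and $(z,t(x))$, respectively.

Inductively, the roots of $C_i$ have colors at most $2i-1$. The root $x$ can receive color $2i+1$ only if $x'$ has already received color $2i$. Each of $x,x'$ must then see $2i-1$ on its own copy of $C_i$. Hence $C_k$ shows $2k-1$ before $s$ only if it fires in $(0,s)$. Conversely, if it fires in $(\delta,s)$ and its supplies work, then it shows $2k-1$ before $s$.

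The probability $P_i(s)$ that $C_i$ fires in a given interval of length $s$ satisfies $P_1(s)=s$ and

$$
P_{i+1}=1-(1-Q_i)^{a_i},\qquad Q_i(s)=\int_0^sP_i(y)\int_0^yP_i(z)\,dz\,dy .
$$

Set $a_i=\lfloor1/(4Q_i(T))\rfloor$. By induction,

$$
Q_i(T)\le\tfrac18,\qquad \tfrac18\le a_iQ_i(T)\le\tfrac14,\qquad \tfrac19\le P_{i+1}(T)\le\tfrac14 .
$$

For a positive function $P$, write $e[P](s)=sP'(s)/P(s)$. If $\alpha\le e[P]\le\alpha'$ on $(0,T]$, then comparison with powers of $s$ gives

$$
\frac{sP(s)}{\alpha'+1}\le\int_0^sP\le\frac{sP(s)}{\alpha+1}. \tag{3.1}
$$

Thus the bounds $\alpha\le e[P_i]\le\alpha'$ imply $2\alpha+2\le e[Q_i]\le2\alpha'+2$. The function $h(y)=1-(1-y)^a$ satisfies $1-ay\le e[h]\le1$. It follows that

$$
(3/2)^{i-1}\le e[P_i]\le4^{i-1}\quad\text{on }(0,T].
$$

The lower bound gives $P_k(s)\le(s/T)^{(3/2)^{k-1}}$, which implies (a). Firing in $(\delta,T+\delta)$ is the event required in (b). The upper bound and (3.1) give $Q_i(T)=\Omega(16^{-i})$. Hence $a_i=O(16^i)$, and the size bound follows. ∎

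An early vertex should stop at a color withheld by a clock. It then displays that color to its neighbors, so adjacent vertices must be stopped at different colors. The following theorem arranges this.

**Theorem 3.3.** Let $\Gamma$ be a sufficiently large integer. Let $G_0$ have $N\le e^\Gamma$ vertices, partitioned into independent sets $V_1,\dots,V_q$ with $2\le q\le\ln\Gamma$. Assume that the vertices of $V_1\cup V_2$ have degree at most $\Gamma$, and that there are at most $\Gamma$ other vertices. Give each vertex a *start time* $s(v)\in[1/2,7/8]$.

Then there are an integer $\kappa\ge0$ and a graph $G$, obtained by letting the vertices of $G_0$ carry forests, with at most $N^4\exp(O(\ln^2\Gamma))$ vertices and the following properties. Call a vertex of $G_0$ *active* if its color in $G$ exceeds $\kappa$.

(a) On the active vertices, $\phi-\kappa$ is the sequential coloring of the subgraph that they induce.

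(b) With probability at least $3/4$, no vertex with $t(v)<s(v)$ is active, and every vertex with $t(v)>s(v)+1/\Gamma$ is active.

*Proof:* Let $k$ be least with $(3/2)^{k-1}\ge\Gamma^3$, and put

$$
D=2k-1,\qquad m=D+q,\qquad \eta=1/\Gamma,\qquad \delta=N^{-1/m}\Gamma^{-8}.
$$

Starting at color $D+1$, reserve consecutive intervals $I_1,\dots,I_q$. The first two have $m$ colors each, and the others have one color each. Let $\kappa\le3m=O(\ln\Gamma)$ be the last reserved color. All supplies use this $\delta$ and $\lambda=\Gamma^2$.

We use two kinds of rooted trees.

- A *$j$-marker* is a vertex carrying a $(j-1)$-supply.
- A *$j$-switch* for $v$ is a vertex carrying a $(D-1)$-supply, a batch of $\Gamma^2$ clocks with $T=s(v)+\eta/4$, and a batch of $\Gamma^2$ $i$-markers for each $D<i<j$.

Each $v\in V_p$ carries a supply for all colors below $I_p$, a batch of $\Gamma^3$ $j$-switches for each $j\in I_p$, and a batch of $\Gamma^2$ $j$-markers for each $\max I_p<j\le\kappa$. None of these roots can show a color above $\kappa$, and this proves (a).

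There are $N\exp(O(\ln^2\Gamma))$ vertices outside the supplies, and each carries at most one supply. A supply has at most $(N^{1/m}\Gamma^{11})^{3m}$ vertices. This gives the size bound.

To prove (b), we require the following.

1. Every supply works.
2. Every batch of markers has an arrival in $(\delta,1/2)$.
3. Every batch of switches for $v$ has an arrival in $(s(v)+\eta/2,\,s(v)+\eta)$.
4. No clock belonging to $v$ shows $D$ before $s(v)$, and in every batch of clocks the event of Lemma 3.2(b) occurs at least once.

These are at most $e^{2\Gamma}$ conditions, and each fails with probability at most $\exp(-\Gamma^2/10)$.

Call a vertex *premature* if it arrives before $\delta$. For $v\in V_p$, let $Z(v)$ consist of the markers carried by $v$ or by its switches, together with the neighbors of $v$ in $V_{p+1},\dots,V_q$. Then $|Z(v)|\le\Gamma^6$. Our last requirement is:

5. For every $p$ and $v\in V_p$, fewer than $|I_p|$ members of $Z(v)$ are premature.

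This fails with probability at most $N(\Gamma^6\delta)^m+\Gamma^7\delta\le2/\Gamma$. Thus all five requirements hold with probability at least $3/4$. Assume that they do.

A $j$-marker that is not premature has color $j$. So does a $j$-switch for $v$ that arrives after $s(v)+\eta/2$. Hence a vertex with $t(v)>s(v)+\eta$ sees all of $1,\dots,\kappa$ and is active. Note also that a vertex of $V_p$ that is not premature has color at least $\min I_p$.

We claim that no $v\in V_p$ has a color in $(\max I_p,\kappa]$, and that $\phi(v)\le\max I_p$ if $t(v)<s(v)$. The proof is by induction on arrival time. If $t(v)\ge s(v)$, then $v$ sees every color of $(\max I_p,\kappa]$ on its markers.

If $t(v)<s(v)$, consider an earlier neighbor $u$ with a color in $I_p$. It is not a root of the supply of $v$, and by induction it is not in $V_1,\dots,V_{p-1}$. If $u$ is a marker or lies in a later part, then $u$ is premature. If $u$ is a switch, then it has seen color $D$ before $s(v)$, so one of its markers is premature. Distinct neighbors $u$ account for distinct premature members of $Z(v)$. By requirement 5, some color of $I_p$ is not seen by $v$. This proves the claim and hence (b). ∎

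## 4. Graphs on Which Random Orderings Fail

The idea of the construction is to produce one new color in every two time slots. A vertex released $H$ slots after its target color first appears can obtain a number of the preceding colors proportional to $H$ from one shared set of at most $d/2$ vertices. It obtains the remaining colors from vertices with a still larger lag, of which many more copies are needed. The lag grows geometrically, and this keeps the number of copying stages small.

**Theorem 4.1.** For all integers $d,r\ge2$ there is a graph $G$ of degeneracy at most $d$, with at most

$$
\exp\bigl(O((r\ln r+\ln d)\ln d)\bigr)
$$

vertices, such that $\nu(G)\ge rd$ with probability at least $1/2$.

*Proof:* We define a graph $G_0$ and apply Theorem 3.3. With a large absolute constant $C_0$, put

$$
K=rd,\qquad R=1024r,\qquad \Lambda=\lceil C_0(r\ln d)^2\rceil,\qquad B=272\Lambda^2r .
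$$

*Slot* $x$ means time $1/2+x/(8K)$. Define

$$
H_0=0,\qquad w_\ell=1+\lfloor H_\ell/R\rfloor,\qquad H_{\ell+1}=H_\ell+w_\ell .
$$

Then $w_\ell\le w_{\ell+1}\le2w_\ell$. A *type* is a pair $(\ell,j)$ with *level* $\ell\ge0$, *target* $j\ge1$, and $2j+H_{\ell+1}\le2K+1$. Its *window* runs from slot $2j+H_\ell$ to slot $2j+H_{\ell+1}$. There are at most $3K^2$ types. Since $H_{\ell+1}\ge\max\{H_\ell+1,(1+1/R)H_\ell\}$, there are only $O(r\ln d)$ levels.

*Classes.* For each type, and on each of two *sides*, create $M_\ell=\Lambda K^3B^\ell$ *classes*. A class is an independent set made of $\Lambda$ numbered *groups*, each of size

$$
\lceil16\Lambda K/w_\ell\rceil\le17\Lambda K/w_\ell .
$$

Its vertices start at the beginning of the window. To *support* a vertex by a class means to join it to every vertex of that class.

Let $v$ have type $(\ell,j)$. For each $1\le j'\le j-w_{\ell+1}$, let $\ell'$ be the largest level with

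$$
2j'+H_{\ell'+1}\le2j+H_\ell . \tag{4.1}
$$

Since $H_{\ell+2}-H_\ell\le2w_{\ell+1}$, we have $\ell'>\ell$. Support $v$ by one class of type $(\ell',j')$ on the opposite side. The requests for each type and side are distributed as evenly as possible among its classes.

*Patches.* The colors $j-u,\dots,j-1$ remain to be provided, where $u=\min\{w_{\ell+1},j\}-1$. Note that $u=0$ at level 0. If $u\ge1$, then $Ru\le H_{\ell+1}\le2K$, and hence

$$
u\le d/512,\qquad H_\ell-2\ge Ru/2 . \tag{4.2}
$$

Put $b=\lceil\log_2(2u)\rceil\le u$, and divide these $u$ colors into at most $2u/b$ nonempty intervals of at most $b$ colors each. A *patch* consists of one complete $2b$-partite graph for each interval, with parts of size $\lfloor d/(8u)\rfloor$. It has at most $d/2$ vertices.

The vertices of the patch start at slot $2j+1$. Each is supported by a class of type $(0,j')$ for every $j'$ below its interval, and also for $j'=j$.

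Create $\Lambda$ patches for the type $(\ell,j)$. Join the $i$th patch completely to the $i$th group of *every* class of this type. There are at most $\Lambda K^3=M_0$ patch vertices altogether, so we can arrange that a class of level 0 supports at most one vertex. This completes $G_0$.

*Degeneracy.* List the patches first, and then the classes by increasing level. A patch vertex has fewer than $d/2$ neighbors before it. The neighbors before a class vertex are its patch, if it has one, and the vertices supported by its class.

For fixed $\ell,\ell',j'$, at most $w_{\ell'+1}\le2^{\ell'-\ell+1}w_\ell$ targets $j$ lead to level $\ell'$ in (4.1). The number of requests for type $(\ell',j')$ on one side, where $\ell'\ge1$, is therefore at most

$$
\sum_{\ell<\ell'}M_\ell\cdot\frac{17\Lambda^2K}{w_\ell}\cdot2^{\ell'-\ell+1}w_\ell
\ \le\ \frac{136\Lambda^2K}{B}\,M_{\ell'}\ =\ \frac d2\,M_{\ell'} .
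$$

Thus a class supports at most $\lceil d/2\rceil$ vertices, and $G_0$ has degeneracy at most $d$. Attaching forests preserves this bound.

*Size.* The number $N$ of vertices of $G_0$ satisfies $\ln N=O(r\ln d\,\ln\Lambda)$, which is at most $\Lambda/2$ when $C_0$ is large. Let $V_1,V_2$ be the two sides, and let $V_{2+i}$ collect the $i$th parts of all the multipartite graphs. There are at most $2+2\log_2d$ such sets, and a class vertex has degree at most $d+17\Lambda^2K^2$.

Hence Theorem 3.3 applies with $\Gamma=(\Lambda K)^4$, and $1/\Gamma$ is less than half a slot. The logarithm of the order of the resulting graph $G$ is

$$
O\bigl(r\ln d\,\ln\Lambda+\ln^2(\Lambda K)\bigr)=O\bigl((r\ln r+\ln d)\ln d\bigr).
$$

Here we used $r\ln\ln(3d)\le r\ln r+\ln(3d)$.

*Arrivals.* A part of a patch for $(\ell,j)$ is *hit* if it has an arrival between slots $2j+2$ and $2j+H_\ell$. By (4.2), a part is missed with probability at most

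$$
\exp\Bigl(-\frac d{16u}\cdot\frac{Ru}{16K}\Bigr)=e^{-4}<\frac1{16}.
$$

A patch is *good* if at least $b$ parts are hit in each of its multipartite graphs. It fails to be good with probability at most $u\,4^b16^{-b}\le1/4$, independently of the other patches. Also, a group has no arrival in the second half of its window with probability at most $e^{-\Lambda}$.

Since $N\le e^{\Lambda/2}$, the following hold together with probability at least $1/2$: the event in Theorem 3.3(b) occurs, every type with $u\ge1$ has a good patch, and every group has an arrival in the second half of its window. Assume that they hold.

*Colors.* From now on consider only active vertices, and subtract $\kappa$ from their colors. We prove three statements by simultaneous induction on time.

(i) A class vertex with target $j$ has color at most $j$. Its color equals $j$ if $u=0$ or if its patch is good.

(ii) By the end of its window, every class contains a vertex with its target color.

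(iii) By slot $2j+H_\ell$, a good patch for $(\ell,j)$ contains all the colors $j-u,\dots,j-1$.

A supported vertex starts no earlier than the end of the window of its supporting class. By (ii), it sees the target of that class and so does not receive that color.

For (i), let $v$ have target $j$. Its supporting classes have colors below $j$. Each of its other neighbors is supported by a class with target $j$, and so avoids color $j$. Thus $v$ has color at most $j$. It sees $1,\dots,j-u-1$ on its supporting classes. If its patch is good, then it sees the remaining lower colors by (iii).

For (ii), take a group joined to a good patch, or any group if $u=0$. Its arrival in the second half of the window is active, and (i) applies.

For (iii), consider the multipartite graph for an interval $J$, before slot $2j+H_\ell$. The groups joined to the patch are not yet active. All active neighbors outside the multipartite graph therefore lie at level 0, and by (i) their colors are outside $J$. Every active vertex of the multipartite graph sees all colors below $J$. If some color of $J$ remained unused, then these vertices would have only smaller colors of $J$, of which there are fewer than $b$. But $b$ parts are hit, and this gives $b$ pairwise adjacent active vertices. This contradiction proves (iii).

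Finally, (ii) for the type $(0,K)$ shows that $\nu(G)\ge K$. ∎

*Proof of Theorem 2.1(a):* Put $L=\ln n/\ln d$ and $r=\lfloor c'L/\ln L\rfloor$. If $c$ and $c'$ are small and $n$ is large, then $r\ge2$ and the graph of Theorem 4.1 has at most $n^{1/3}$ vertices.

Take $\lfloor n^{1/3}\rfloor$ disjoint copies of it, a clique on $d+1$ vertices, and enough isolated vertices to reach order $n$. The resulting graph has degeneracy $d$, chromatic number $d+1$, and at most $n$ edges. It is therefore $G(A)$ for its edge-vertex incidence matrix, padded with zero rows to make it square.

The copies are colored independently. With probability at least $1-2^{-\lfloor n^{1/3}\rfloor}$, one of them uses at least $rd=\Omega(d\ln n/(\ln d\,\ln\ln n))$ colors. ∎

## 5. A Matching Upper Bound

We now show that the growth of the lag in Section 4 cannot be made substantially faster. Like Bosek et al. [2024] and Xu, Li, and Li [2026], we count paths whose vertices arrive in order. The improvement comes from following the lag along the path and dividing by the number of ways in which the path can be continued.

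Fix a list that witnesses degeneracy at most $d$, and let $F(v)$ be the set of neighbors before $v$ in this list. Call $u$ a *successor* of $v$ if $v\in F(u)$. The word *earlier* continues to refer to arrival times.

**Theorem 5.1.** Let $G$ have $n$ vertices and degeneracy at most $d$, where $d\ge1$. Let $r\ge256$ be an integer and put $g=\min\{d,\lceil\ln r\rceil\}$. Then

$$
\operatorname{Prob}\{\nu(G)\ge3rd\}\le n\,(1+d/g)^{-(r\ln r)/512}.
$$

*Proof:* Put $K=rd$. A *pattern* is a sequence of steps $i=0,\dots,m-1$, each labeled *fast* or *slow* and given a number $x_i\in\{64,128,256,\dots\}$. It defines

$$
H_0=0,\qquad w_i=x_i\lceil g+H_i/r\rceil,\qquad
H_{i+1}=\begin{cases}H_i+2w_i&\text{for a fast step,}\\ H_i&\text{for a slow step.}\end{cases}
$$

We require that $m$ be the first index with $H_m\ge K$.

A *certificate* consists of a pattern, vertices $v_0,\dots,v_m$ with $v_i\in F(v_{i+1})$, and a set $Y_i\subset F(v_i)$ of size $w_i/4$ whenever $x_i>64$. All these vertices must be distinct. The *weight* of the certificate is $\prod_i(2/w_i)$. It is *valid* if

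$$
0<K\bigl(t(v_i)-t(v_{i+1})\bigr)\le
\begin{cases}2w_i&\text{for a fast step,}\\ H_i+2w_i&\text{for a slow step,}\end{cases}
$$

and if $0<K(t(v_i)-t(u))\le H_i+w_i$ for every $u\in Y_i$.

We first show that if $\nu(G)\ge3K$, then the valid certificates have total weight at least 1. Let $v_0$ minimize $Kt(v)-\phi(v)$, and define the *lag* $h(v)\ge0$ as the excess of $Kt(v)-\phi(v)$ over this minimum. The minimum is at most $-2K$, so $h(v)<K$ implies $\phi(v)>K$. For any vertices $u,v$,

$$
0\le h(u)=h(v)+\phi(v)-\phi(u)-K\bigl(t(v)-t(u)\bigr). \tag{5.1}
$$

Suppose that $v_i$ has been chosen with $h(v_i)\le H_i<K$. Then $\phi(v_i)>256d$. Call $w\le128d$ *rich* if at least half of the colors

$$
\phi(v_i)-2w,\ \dots,\ \phi(v_i)-w-1
$$

occur on earlier successors of $v_i$. All these colors occur on earlier neighbors, and $|F(v_i)|\le d$. Hence every $w\in[2d,128d]$ is rich. Since $64\lceil g+H_i/r\rceil\le128d$, there is a least $x_i$ for which $w_i$ is rich. Choose this $x_i$.

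If $x_i>64$, then $w_i/2$ is not rich. We can then choose for $Y_i$ a set of $w_i/4$ earlier members of $F(v_i)$ with colors in $[\phi(v_i)-w_i,\phi(v_i))$.

There are at least $w_i/2$ earlier successors with colors in $[\phi(v_i)-2w_i,\phi(v_i)-w_i)$, and any of them may be taken as $v_{i+1}$. Label the step fast if $K(t(v_i)-t(v_{i+1}))\le2w_i$, and slow otherwise. By (5.1), the validity conditions hold and $h(v_{i+1})\le H_{i+1}$.

The color ranges used are disjoint and decreasing. Hence the vertices are distinct and every sequence of choices ends in a valid certificate. Since step $i$ offers at least $w_i/2$ choices, the total weight is at least 1.

By Markov's inequality, it remains to bound the expected total weight. Fix a pattern. Choosing $v_m$ first, we see that there are at most $nd^m$ paths. Each validity condition confines one new arrival time to an interval of known length. Thus the pattern contributes at most $n\prod_i\omega_i$, where for $x_i=64$,

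$$
\omega_i=\frac4r\quad\text{(fast)},\qquad
\omega_i=\frac{2(H_i+2w_i)}{rw_i}\le\frac1{16}\quad\text{(slow)}.
$$

If $x_i>64$, then $Y_i$ can exist only when $g<d$, and so $g\ge\ln r$. In this case $\omega_i$ has the additional factor

$$
\binom d{w_i/4}\Bigl(\frac{H_i+w_i}K\Bigr)^{w_i/4}
\le\Bigl(\frac{4e(H_i+w_i)}{rw_i}\Bigr)^{w_i/4}
\le e^{-w_i/2}\le r^{-x_i/2}.
$$

The quantity $g+H_i/r$ increases from $g$ to at least $g+d$. A fast step multiplies it by at most $1+4x_i/r$, and a slow step leaves it unchanged. Therefore

$$
\sum_{i\text{ fast}}x_i\ge\frac r4\ln(1+d/g). \tag{5.2}
$$

Multiply $\omega_i$ by $r^{x_i/128}$ at every fast step. The sum of the modified factors over all choices for a single step is at most

$$
\frac4{\sqrt r}+\frac1{16}+2\sum_{x\ge128}r^{-x/4}\le\frac12 .
$$

The modified products thus sum to at most $\sum_{m\ge1}2^{-m}=1$ over all patterns. By (5.2), each original product is at most $(1+d/g)^{-(r\ln r)/512}$ times the modified one. This proves the theorem. ∎

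*Proof of Theorem 2.1(b):* Since $\nu(G)\le n$, Theorem 5.1 gives $f(n,d)\le3rd+1$ whenever

$$
r\ln r\,\ln(1+d/g)\ge1024\ln n .
$$

We always have $d/g\ge1$, so some $r=O(\ln n/\ln\ln n)$ suffices. If $d\ge(\ln\ln n)^2$ and $r=O(\ln n)$, then $g\le2\sqrt d$ and $\ln(1+d/g)\ge(\ln d)/4$ for large $n$. Hence some $r=O(L/\ln(2L))$ suffices. ∎

## 6. Band Problems

A graph of bandwidth $\beta$ has degeneracy at most $\beta$. A *band graph*, in which $v_i$ and $v_j$ are adjacent exactly when $0<|i-j|\le\beta$, has chromatic number $\beta+1$. Coleman and Moré showed that the SL ordering is optimal on band graphs, whereas other orderings can use $2\beta+1$ colors. The next result shows that when $n=o(\beta\ln\beta)$, almost every ordering of a band graph is asymptotically optimal. Its proof is related to the local pooling argument of Dimakis and Walrand [2006] for greedy scheduling.

**Theorem 6.1.** Let $G$ have $n$ vertices and degeneracy at most $d$, where $d\to\infty$ and $n=o(d\ln d)$. Then $\nu(G)\le(1+o(1))d$ with probability $1-o(1)$.

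*Proof:* Fix $0<\varepsilon<1$. Starting from its end, cut the list of Section 5 into blocks $B_1,\dots,B_k$ of at most $\varepsilon d$ vertices, with $k=o(\ln d)$. For $v\in B_j$, the set $F(v)\cup B_j$ contains all neighbors of $v$ outside $B_1,\dots,B_{j-1}$.

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form proved by Massart [1990]. Among $m$ independent uniform times, the number in $[0,x]$ differs from $mx$ by more than $a$ for some $x$ with probability at most $2e^{-2a^2/m}$. Hence, with probability $1-o(1)$, every interval of length $x$ contains at most $(1+\varepsilon)dx+d^{2/3}$ arrivals from each set $F(v)\cup B_j$.

Put $K=(1+2\varepsilon)d$. Let $M_j$ be the maximum of 0 and the values $\phi(v)-Kt(v)$ on $B_1\cup\dots\cup B_j$, and put $D_j=M_k-M_j$.

Suppose that $M_j>M_{j-1}$, with the maximum attained at $v\in B_j$. At least $M_j-M_{j-1}-1$ colors lie strictly between $M_{j-1}+Kt(v)$ and $\phi(v)$, and each occurs on an earlier neighbor $u$ of $v$. By the definition of $M_{j-1}$, we have $u\in F(v)\cup B_j$. By the definition of $M_k$, we have $K(t(v)-t(u))<D_{j-1}$. Therefore

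$$
D_{j-1}-D_j-1\le\frac{1+\varepsilon}{1+2\varepsilon}\,D_{j-1}+d^{2/3}.
$$

It follows that $D_{j-1}\le(3/\varepsilon)(D_j+2d^{2/3})$, and this also holds when $M_j=M_{j-1}$. Since $D_k=0$ and $k=o(\ln d)$, we obtain $M_k=D_0\le d^{2/3+o(1)}$. Thus $\nu(G)\le K+M_k\le(1+2\varepsilon+o(1))d$, and $\varepsilon$ was arbitrary. ∎

## 7. Concluding Remarks

A random permutation of the columns does not secure the SL guarantee, even up to a constant factor. For $(\ln\ln n)^2\le d\le\exp(c\sqrt{\ln n})$, it improves Irani's worst-case bound by a factor of order exactly $\ln d\,\ln\ln n$. The examples are very large and do not conflict with the modest losses observed in practice.

Two ranges are not settled. For $2\le d<(\ln\ln n)^2$, the bounds of Theorem 2.1 differ by a factor $O(\ln\ln\ln n)$. When $d$ exceeds $\exp(c\sqrt{\ln n})$ but is $n^{o(1)}$, we do not have a matching lower bound. The obstacle is the term $\ln^2d$ in the exponent of Theorem 4.1.

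It would also be useful to know how long a band graph must be before a random ordering wastes a fixed fraction of the colors. Theorem 6.1 shows that at least order $\beta\ln\beta$ vertices are needed.
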